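\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Regret and Excess Risk at Once: Accelerated Last Iterates\\ between Stochastic and Adversarial Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online convex optimization asks for small regret on arbitrary data. Stochastic convex optimization asks for a point with small excess risk on i.i.d.\ data. We show that a single sequence of plays can be optimal for both goals. Our algorithm sees one gradient per round and knows only the diameter and a gradient bound. Its adversarial regret is $O(\sqrt T)$. On i.i.d.\ data, its play in every round $t$ has excess risk $O(1/\sqrt t)$, which improves to the accelerated rate $O(1/t^2+\sigma/\sqrt t)$ when the expected loss is smooth. None of these bounds contains a logarithm. We also determine the price of this guarantee between the two extremes. If the stochastic variance and the adversarial variation add up to $\nu^2$ per round, the regret is $O(\nu\sqrt{T\log(e+1/\nu)}+\log T)$. In high dimension this is optimal among all algorithms whose last iterate converges at rate $1/\sqrt t$ whenever the expected loss is fixed. Removing both logarithms rules out uniform last-iterate convergence at any rate. For strongly convex losses we combine logarithmic adversarial regret with the optimal accelerated last-iterate rate.
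\end{abstract}

\section{Introduction}

Stochastic convex optimization (SCO) and online convex optimization (OCO) differ both in what they assume about the data and in how they measure success. Sachs, Hadiji, van Erven and Guzm\'an \cite{sachs22} bridged the assumptions. In their \emph{stochastically extended adversarial} (SEA) model, the distribution of the loss may change in every round, and an optimistic algorithm has expected regret
\begin{equation}\label{eq:sea}
O\big(D(\bar\sigma_T+\bar\Sigma_T)\sqrt T+LD^2+GD\big).
\end{equation}
Here $\bar\sigma_T$ measures the gradient noise, $\bar\Sigma_T$ measures the variation of the expected gradients, $D$ is the diameter, $G$ bounds the gradients, and $L$ is the smoothness of the expected losses.

The gap between the two goals remains. On i.i.d.\ data with variance $\sigma^2$, the optimal excess risk after $t$ gradients is of order
\begin{equation}\label{eq:lan}
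\frac{LD^2}{t^2}+\frac{\sigma D}{\sqrt t},
\end{equation}
and it is of order $GD/\sqrt t$ without smoothness \cite{ny83,lan12}. The bound \eqref{eq:sea} matches the \emph{sum} of \eqref{eq:lan} over the rounds, but it gives no rate for an individual play. As observed in \cite[Appendix D]{sachs22}, converting such a regret bound back into excess risk yields only $LD^2/t$, so acceleration is lost.

The two goals seem to call for different behaviour. Methods that attain the optimal rate at every queried point do so by querying a running average \cite{ns15,cutkosky19,joulani20}. An average moves slowly, and one change in the losses is enough to make its regret linear (Remark~\ref{rem:slow}). Online gradient descent reacts quickly, but it is not accelerated, and its last iterate loses a logarithmic factor even in the Lipschitz case \cite{harvey19}. We therefore ask whether a learner can be safe against an adversary while each of its plays is as good as the output of the best stochastic optimizer whenever the data are i.i.d.

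\paragraph{Main Contribution.}
The answer is yes. Theorem~\ref{thm:main} gives an algorithm that observes only the gradient at its own play and does not know $L$, $\sigma$ or the horizon. Its regret is $O(GD\sqrt T)$ on every sequence of convex losses. On i.i.d.\ data with expected loss $F$, it satisfies
\begin{equation}\label{eq:introlast}
\E F(x_t)-\min_{\cX}F=O\Big(\min\Big\{\frac{GD}{\sqrt t},\ \frac{LD^2+GD}{t^2}+\frac{\sigma D}{\sqrt t}\Big\}\Big)\qquad\text{for every }t.
\end{equation}
Apart from the term $GD/t^2$, these are the optimal rates. To our knowledge, even $O(\sqrt T)$ regret together with an $O(1/\sqrt t)$ last iterate was not previously known to be attainable.

\paragraph{The price in between.}
Let $\nu_T^2=\bar\sigma_T^2+\bar\Sigma_T^2$. Against every SEA with smooth expected losses, the same algorithm has expected regret
\begin{equation}\label{eq:introreg}
O\Big(D\nu_T\sqrt{T\log(e+G/\nu_T)}+(GD+LD^2)\log T\Big).
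\end{equation}
Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower} show that the first term and the term $GD\log T$ are necessary for any algorithm whose last iterate converges at rate $1/\sqrt t$ when the expected loss is fixed. They also show that every algorithm satisfying \eqref{eq:sea} has worst-case last-iterate error bounded away from zero.

\paragraph{Strong convexity.}
For $\mu$-strongly convex expected losses, Theorem~\ref{thm:sc} combines adversarial regret of order $(G^2/\mu)\log T$ with the last-iterate rate $G^2/(\mu t)$. Under smoothness the rate becomes $GD\,e^{-t/(8\sqrt\kappa)}+\sigma^2/(\mu t)$, where $\kappa=L/\mu$.

\subsection{Related work}

The SEA analysis builds on optimistic online learning \cite{chiang12,rs13}. It has been refined and extended to unknown curvature, unbounded domains and interval regret \cite{sachs23,chen24,yan24,zhao26,xie26}. These results concern cumulative loss. We cancel gradient differences against Bregman divergences of the loss, as in \cite{joulani20,yan24}.

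Optimal rates at every queried point come from the double averaging of Nesterov and Shikhman \cite{ns15} and the anytime online-to-batch conversion of Cutkosky \cite{cutkosky19}. Optimism makes this conversion accelerated \cite{cutkosky19,joulani20}, also under H\"older smoothness \cite{zhao25}. In these methods an internal learner has small regret, but the queried points do not. Schedule-free methods \cite{defazio24} query a prescribed mixture of the average and the internal learner, and bound the risk of the average. The last iterate of stochastic gradient descent with the standard step sizes is suboptimal by a logarithm \cite{sz13,harvey19}. Horizon-dependent step sizes remove this factor for the final iterate \cite{jain19}.

The closest results in spirit are the ``doubly optimal'' algorithms for games. Cai and Zheng \cite{cai23} obtain $O(\sqrt T)$ regret and an $O(1/t)$ last iterate in smooth monotone games with exact gradients. Jordan, Lin and Zhou \cite{jordan23} treat strongly monotone games with noise, up to logarithmic factors. Neither gives \eqref{eq:introlast}.

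Our method protects one proposal while competing with another. This idea goes back to Even-Dar et al.\ \cite{evendar08} and Sani et al.\ \cite{sani14}. We express it through a wealth process, as in coin betting \cite{op16}, and include hints through a scalar fixed point, as in \cite{wei16}. For two arbitrary proposals, such protection costs a factor $\sqrt{\log T}$ in the regret. The new ingredient that avoids this cost is a bet that is \emph{quadratic} in the wealth. Its extra variance is paid for by a negative term in the regret of gradient descent against our own moving plays.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} presents the algorithms and the upper and lower bounds. Section~\ref{sec:impl} derives consequences, and Section~\ref{sec:concl} lists open questions. The remaining proofs are in the appendix.

\section{Setting}\label{sec:setting}

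Let $\cX\subset\RR^d$ be compact and convex with Euclidean diameter $D$, and let $\Pi$ be the projection onto $\cX$. The notation $O(\cdot)$ hides absolute constants only, and $T\ge2$ throughout.

\subsection{Stochastically Extended Adversarial Model}

We use the protocol of \cite{sachs22} with gradient feedback. In round $t$ the learner plays $x_t\in\cX$. The adversary, knowing the history and $x_t$, chooses a distribution $\mathcal D_t$, and $\xi_t\sim\mathcal D_t$ is drawn. The learner pays $f(x_t,\xi_t)$ and observes only $g_t=\nabla f(x_t,\xi_t)$. Write $F^t=\E_{\xi\sim\mathcal D_t}f(\cdot,\xi)$. For non-differentiable losses, $\nabla f$ is a measurable selection whose mean $\nabla F^t(x)$ is a subgradient of $F^t$ at $x$.

For a fixed $u\in\cX$, the regret and the excess risk of the $t$-th play are
\[
R_T(u)=\sum_{t=1}^T\big(f(x_t,\xi_t)-f(u,\xi_t)\big),\qquad \cE_t(u)=\E\big[F^t(x_t)-F^t(u)\big].
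\]

\begin{definition}[Variance, variation and stationarity]
Let
\[
\sigma_t^2=\sup_{x\in\cX}\E_{\xi\sim\mathcal D_t}\|\nabla f(x,\xi)-\nabla F^t(x)\|^2,\qquad
\Sigma_t=\sup_{x\in\cX}\|\nabla F^t(x)-\nabla F^{t-1}(x)\|,
\]
with $\Sigma_1=0$, and set
\[
\bar\sigma_T^2=\frac1T\sum_{t\le T}\E\sigma_t^2,\qquad
\bar\Sigma_T^2=\frac1T\sum_{t\le T}\E\Sigma_t^2,\qquad
\nu_T^2=\bar\sigma_T^2+\bar\Sigma_T^2,\qquad
\Gamma_t=\sum_{s\le t}\frac{s^2}{t^2}\,\E\Sigma_s.
\]
An SEA is \emph{stationary} if every $F^t$ equals one deterministic function $F$. In that case $\Gamma_t=0$, and we write $\cE_t=\E F(x_t)-\min_\cX F$.
\end{definition}

A stationary SEA is a conditionally unbiased gradient oracle for $F$. I.i.d.\ data are a special case.

\begin{remark}[Averaged plays have linear regret]\label{rem:slow}
Suppose a learner always satisfies $\|x_t-x_{t-1}\|\le cD/t$, where $c\ge1$. On $\cX=[-D/2,D/2]$, let the losses be zero until the last $n=\lfloor T/(8c)\rfloor$ rounds, and then equal to $\pm Gx$ with a single random sign. The play $x_{T-n}$ is independent of the sign, and all later plays are within $D/4$ of it. For one of the two signs, the expected regret is therefore at least $GDn/4$.
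\end{remark}

\subsection{Assumptions}

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} Each $F^t$ is convex, and $\|\nabla f(x,\xi)\|\le G$ for all $x\in\cX$, almost surely.
\item\label{A2} Each $F^t$ extends to a convex function on $\RR^d$ with $L$-Lipschitz gradient.
\item\label{A3} Each $F^t$ is $\mu$-strongly convex on $\cX$.
\end{enumerate}
Assumption \ref{A2} is slightly stronger than smoothness on $\cX$ alone. We use it only through the standard inequality
\begin{equation}\label{eq:coco}
\|\nabla F^t(x)-\nabla F^t(y)\|^2\le2L\,B_t(x,y),\qquad B_t(x,y):=F^t(x)-F^t(y)-\ip{\nabla F^t(y),x-y}.
\end{equation}

Theorems are stated in the original units. In the algorithms and in the proofs of the upper bounds, we divide points by $D$ and losses by $2GD$, so that $D=1$ and $G=1/2$. With $g_0=0$, we write
\[
\delta_t=\|g_t-g_{t-1}\|\le1,\qquad Q_t=\sum_{s\le t}\delta_s^2,\qquad U_t=\sum_{s\le t}s^2\delta_s^2.
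\]

\section{Algorithms and Bounds}\label{sec:main}

\subsection{Convex Functions}

The algorithm mixes an accelerated proposal $y_t$ with a no-regret proposal $w_t$. Both are computed from the gradients at the actual plays.

\paragraph{Epochs.}
Let $V_t=\log(et)+Q_{t-1}$, so that $1\le V_t\le2t$. Let $v_t$ be the largest power of two that is at most $V_t$. Let $\lambda_t$ be the smallest power of two that is at least $\log(2et/v_t)$. Both are at least $1$. An \emph{epoch} is a maximal interval of rounds on which $(v_t,\lambda_t)$ is constant. Define
\[
A_t=\frac{t(t+1)}2,\qquad b_t=4+\sqrt{v_t/\lambda_t},\qquad \psi_t(W)=\frac W{b_t}+\frac{W^2}{32}.
\]

\paragraph{Algorithm 1.}
Choose $x_0,\hat w_0,\hat z_0\in\cX$ arbitrarily. In round $t=1,2,\dots$:
\begin{enumerate}
\item Compute
\[
w_t=\Pi\Big(\hat w_{t-1}-\frac{g_{t-1}}{b_t}\Big),\qquad
z_t=\Pi\Big(\hat z_{t-1}-\frac{t\,g_{t-1}}{\sqrt{1+U_{t-1}}}\Big),\qquad
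y_t=\frac{A_{t-1}x_{t-1}+tz_t}{A_t}.
\]
\item If $t$ starts an epoch, set $W_t^-=v_t^{3/2}/(\lambda_t^2A_t)$. Otherwise set $W_t^-=A_{t-1}W_{t-1}/A_t$.
\item Let $\widetilde W_t$ be the smallest positive solution of
\begin{equation}\label{eq:fixed}
W=W_t^-+\frac{\psi_t(W)}{1+\psi_t(W)}\,\ip{g_{t-1},y_t-w_t}.
\end{equation}
Set $q_t=\psi_t(\widetilde W_t)$ and play $x_t=(y_t+q_tw_t)/(1+q_t)$.
\item Observe $g_t$ and update
\[
W_t=W_t^-+\ip{g_t,y_t-x_t},\qquad
\hat w_t=\Pi\Big(\hat w_{t-1}-\frac{g_t}{b_t}\Big),\qquad
\hat z_t=\Pi\Big(\hat z_{t-1}-\frac{t\,g_t}{\sqrt{1+U_{t-1}}}\Big).
\]
\end{enumerate}
Equation \eqref{eq:fixed} is a cubic, and Lemma~\ref{lem:epoch} shows that it has a positive root. A round costs four projections, one cubic equation and $O(d)$ further operations. The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Algorithm 1 uses only the knowledge of $D$ and $G$. For every SEA satisfying \ref{A1}, every $u\in\cX$, and all $T$ and $t$,
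\[
\sum_{s=1}^T\ip{g_s,x_s-u}\le O\big(GD\sqrt T\big)\quad\text{almost surely},\qquad
\cE_t(u)\le O\Big(\frac{GD}{\sqrt t}+D\Gamma_t\Big).
\]
If \ref{A2} also holds, then moreover
\begin{align}
\E R_T(u)&\le O\Big(D\nu_T\sqrt{T\log(e+G/\nu_T)}+(GD+LD^2)\log T\Big),\label{eq:mainreg}\\
\cE_t(u)&\le O\Big(\frac{LD^2+GD}{t^2}+\frac{D\bar\sigma_t}{\sqrt t}+D\Gamma_t\Big).\label{eq:mainlast}
\end{align}
The first term of \eqref{eq:mainreg} is read as zero when $\nu_T=0$.
\end{theorem}

The wealth $W_t$ records what the learner has gained by deviating from $y_t$. It stays positive, so the deviations cost the accelerated method no more than the small amounts deposited at the start of each epoch. When $w_t$ outperforms the plays, the wealth grows and pulls them towards $w_t$.

With a linear $\psi_t$, the wealth would have to double about $\log T$ times before the plays follow $w_t$, and each doubling would cost regret of order $b_t$. The quadratic term makes $\int^\infty dW/\psi_t(W)$ finite, so the costs of the later doublings are summable. We can afford these larger bets because $y_{t+1}$ is close to $x_t$: a pull towards $w_t$ persists, and reduces the stakes in the following rounds.

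\paragraph{Lower Bound.}
The logarithms in \eqref{eq:mainreg} reflect a conflict that every learner faces. To have small regret, it must follow a short trend in the gradients. If the trend is only noise, following it produces a bad iterate. The next two results are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\cX$ be the unit ball of $\RR^d$ with $d\ge64T$, and consider SEAs satisfying \ref{A1} and \ref{A2} with $G=L=1$. Fix a possibly randomized algorithm, a number $\theta\in(0,1]$ and an integer $1\le n\le T/2$. At least one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Some SEA with linear losses and $T\nu_T^2=n(1-\theta^2)+\theta^2$ forces $\E R_T(u)\ge\theta n/4$ for some $u\in\cX$.
\item Some stationary SEA forces $\cE_t\ge2^{-11}\theta\,e^{-12n\theta^2}$ for some $t\in(T-n,T]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lower}
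Consider the setting of Theorem~\ref{thm:lower}.
\begin{enumerate}[label=(\alph*)]
\item For every $K\ge1$ there are $\nu_0>0$ and $T_0$ with the following property. Suppose $T\ge T_0$ and an algorithm has $\cE_t\le K/\sqrt T$ for all $t\in(T/2,T]$ on every stationary SEA. Then for every $\nu\in[T^{-1/2},\nu_0]$, some SEA with linear losses and $\nu_T\le\nu$ forces
\[
\max_{u\in\cX}\E R_T(u)\ge\Omega\Big(\nu\sqrt{T\log(1/\nu)}+\log T\Big).
\]
\item Suppose an algorithm has $\E R_T(u)\le C(1+\nu_T\sqrt T)$ for all $u$ and all SEAs with linear losses, where $C\ge1$ and $T\ge18C$. Then some stationary SEA forces $\cE_t\ge e^{-O(C)}$ for some $t\in(T/2,T]$.
\end{enumerate}
\end{corollary}

Part (a) matches \eqref{eq:mainreg} up to constants when $LD=O(G)$. Part (b) applies to every algorithm that achieves \eqref{eq:sea} from gradient feedback.

\subsection{Strongly Convex Functions}\label{sec:sc}

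Under strong convexity the optimal regret already contains a logarithm, and a linear bet suffices. Play an arbitrary $x_1\in\cX$ and define the surrogate losses
\[
\ell_1(x)=\frac\mu2\|x-x_1\|^2,\qquad \ell_t(x)=\ip{g_t,x}+\frac\mu2\|x-x_t\|^2\quad(t\ge2).
\]
For positive weights $(a_t)$, the \emph{optimistic leader} in round $t\ge2$ is
\begin{equation}\label{eq:oftl}
\argmin_{x\in\cX}\Big\{\sum_{s<t}a_s\ell_s(x)+a_t\ip{g_{t-1},x}\Big\}.
\end{equation}

\paragraph{Algorithm 2.}
The parameters are a number $N\ge8$ and an integer $\tau\ge1$. For this algorithm, let
\[
\gamma_t=\frac2{N+(t-\tau)_+},\qquad A_1=1,\qquad A_t=\frac{A_{t-1}}{1-\gamma_t},\qquad Z_1=1.
\]
In round $t\ge2$, let $w_t$ be the optimistic leader for the weights $3,1,1,\dots$, and let $z_t$ be the optimistic leader for the weights $1,\gamma_2A_2,\gamma_3A_3,\dots$. Set
\[
y_t=(1-\gamma_t)x_{t-1}+\gamma_tz_t,\qquad q_t=\frac{\mu Z_{t-1}}{A_t},\qquad x_t=\frac{y_t+q_tw_t}{1+q_t}.
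\]
Play $x_t$, and update $Z_t=Z_{t-1}\big(1+\mu\ip{g_t,x_t-w_t}\big)$. Appendix~\ref{app:sc} proves the following.

\begin{theorem}\label{thm:sc}
Assume \ref{A1} and \ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item With $N=8$ and $\tau=1$, Algorithm 2 has $\E R_T(u)\le O\big(\frac{G^2}\mu\log T\big)$ on every SEA. On every stationary SEA it has $\cE_t\le O\big(\frac{G^2}{\mu t}\big)$ for all $t$.
\item Given $L\ge\mu$ and $\sigma>0$, let $\kappa=L/\mu$ and $N=8\sqrt\kappa$. For an explicit choice of $\tau$, on every SEA,
\[
\E R_T(u)\le O\Big(\frac{G^2}\mu\Big[\log T+\log\Big(e+\frac{GD\sqrt{L\mu}}{\sigma^2}\Big)\Big]\Big).
\]
On every stationary SEA that satisfies \ref{A2} and $\sup_t\E\sigma_t^2\le\sigma^2$,
\[
\cE_t\le O\Big(GD\,e^{-t/(8\sqrt\kappa)}+\frac{\sigma^2}{\mu t}\Big)\qquad\text{for all }t.
\]
\end{enumerate}
\end{theorem}

The last bound has the form of the optimal rate of multi-stage accelerated stochastic approximation \cite{gl13}, with $GD$ as the bound on the initial gap.

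\section{Implications}\label{sec:impl}

\subsection{Fully Adversarial and i.i.d.\ Data}

On deterministic convex losses, Theorem~\ref{thm:main} gives the minimax regret $O(GD\sqrt T)$. On i.i.d.\ data it gives \eqref{eq:introlast}. Summing \eqref{eq:introlast} over the rounds yields
\[
\E R_T(u)\le O\big(\sigma D\sqrt T+LD^2+GD\big),
\]
which is \eqref{eq:sea} for i.i.d.\ data. So there is no logarithmic price at either extreme.

Without any change, the algorithm also attains the universal rate of \cite{nesterov15} for every intermediate degree of smoothness. The proof is in Appendix~\ref{app:holder}.

\begin{corollary}\label{cor:holder}
Consider a stationary SEA satisfying \ref{A1}. Suppose $F$ is convex on $\RR^d$ and $\|\nabla F(x)-\nabla F(y)\|\le H\|x-y\|^\beta$ for all $x,y$, where $\beta\in(0,1]$. Then Algorithm 1 satisfies
\[
\cE_t\le O\Big(\frac{HD^{1+\beta}}{t^{(1+3\beta)/2}}+\frac{D\bar\sigma_t}{\sqrt t}+\frac{GD}{t^2}\Big)\qquad\text{for all }t.
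\]
\end{corollary}

\subsection{Adversarially Corrupted Stochastic Data}

In the corruption model of \cite{sachs22}, an adversary adds functions $c_t$ to i.i.d.\ losses of variance at most $\sigma^2$, subject to $\sum_t\sup_x\|\nabla c_t(x)\|\le C$. Assume that the corrupted losses satisfy \ref{A1} and \ref{A2}. Then $\Sigma_t\le2G$ and $\sum_t\Sigma_t\le2C$, so $T\nu_T^2\le\sigma^2T+4GC$. If the corruptions stop after round $t_0\ge1$, then also $\Gamma_t\le2C(t_0+1)^2/t^2$. Substituting into Theorem~\ref{thm:main} shows that the plays return to the accelerated rate after an attack of unknown length.

\begin{corollary}
In this model, with $\sigma>0$, Algorithm 1 satisfies
\[
\E R_T(u)\le O\Big(D\sqrt{(\sigma^2T+GC)\log(e+G/\sigma)}+(GD+LD^2)\log T\Big).
\]
If $c_t=0$ for all $t>t_0$, then for all such $t$,
\[
\cE_t(u)\le O\Big(\frac{LD^2+GD+DCt_0^2}{t^2}+\frac{\sigma D}{\sqrt t}\Big).
\]
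\end{corollary}

\section{Conclusion and future work}\label{sec:concl}

Optimal adversarial regret and optimal stochastic convergence of every play can be obtained together, from one gradient per round. Between the two extremes the combination has a logarithmic price, which we have determined.

Three questions remain. The stationary instance in our lower bound has a fixed expected loss, but its noise level changes over time. We do not know whether the price persists if convergence is required only for identically distributed losses. Next, our lower bound accounts for the term $GD\log T$ in \eqref{eq:mainreg}, but not for $LD^2\log T$ when $LD\gg G$. Finally, Theorem~\ref{thm:sc} treats only the two extremes, and the best variance-dependent regret compatible with its last-iterate rates is open.

\begin{thebibliography}{99}\small
\bibitem{cai23} Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. ICML, 2023.
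\bibitem{chen24} S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao and L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. JMLR, 2024.
\bibitem{chiang12} C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu. Online optimization with gradual variations. COLT, 2012.
\bibitem{cutkosky19} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
\bibitem{defazio24} A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled and A. Cutkosky. The road less scheduled. NeurIPS, 2024.
\bibitem{evendar08} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. Machine Learning, 2008.
\bibitem{gl13} S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM Journal on Optimization, 2013.
\bibitem{harvey19} N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
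\bibitem{jain19} P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.
\bibitem{jordan23} M. I. Jordan, T. Lin and Z. Zhou. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv preprint, 2023.
\bibitem{joulani20} P. Joulani, A. Raj, A. Gy\"orgy and C. Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML, 2020.
\bibitem{lan12} G. Lan. An optimal method for stochastic composite optimization. Mathematical Programming, 2012.
\bibitem{ny83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov15} Y. Nesterov. Universal gradient methods for convex optimization problems. Mathematical Programming, 2015.
\bibitem{ns15} Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. Journal of Optimization Theory and Applications, 2015.
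\bibitem{op16} F. Orabona and D. P\'al. Coin betting and parameter-free online learning. NeurIPS, 2016.
\bibitem{rs13} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
\bibitem{sachs22} S. Sachs, H. Hadiji, T. van Erven and C. Guzm\'an. Between stochastic and adversarial online convex optimization: improved regret bounds via smoothness. NeurIPS, 2022. arXiv:2202.07554.
\bibitem{sachs23} S. Sachs, H. Hadiji, T. van Erven and C. Guzm\'an. Accelerated rates between stochastic and adversarial online convex optimization. arXiv:2303.03272, 2023.
\bibitem{sani14} A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. NeurIPS, 2014.
\bibitem{sz13} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.
\bibitem{wei16} C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. NeurIPS, 2016.
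\bibitem{xie26} Y.-F. Xie, S. Wang, P. Zhao and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
\bibitem{yan24} Y.-H. Yan, P. Zhao and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. NeurIPS, 2024.
\bibitem{zhao26} Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.
\bibitem{zhao25} Y. Zhao, Y.-H. Yan, K. Y. Levy and P. Zhao. Gradient-variation online adaptivity for accelerated optimization with H\"older smoothness. NeurIPS, 2025. arXiv:2511.02276.
\bibitem{zinkevich03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

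Recall that $D=1$ and $\delta_t\le1$. The three lemmas below are deterministic and hold for every gradient sequence. The first is the usual analysis of optimistic gradient descent \cite{chiang12,rs13}.

\begin{lemma}\label{lem:ogd}
Let $\hat w,u\in\cX$, $b>0$, $w=\Pi(\hat w-M/b)$, $\hat w'=\Pi(\hat w-g/b)$ and $a=\|g-M\|$. Then
\begin{equation}\label{eq:step}
\ip{g,w-u}\le\frac b2\Big(\|\hat w-u\|^2-\|\hat w'-u\|^2-\|\hat w-w\|^2\Big)+\min\Big\{\frac{a^2}{2b},a\Big\}.
\end{equation}
Consequently, Algorithm 1 satisfies $\sum_{s\le t}s\ip{g_s,z_s-u}\le\frac52\sqrt{1+U_t}$.
\end{lemma}

\begin{proof}
The optimality conditions of the two projections give
\begin{align*}
\ip{g,\hat w'-u}&\le\tfrac b2\big(\|\hat w-u\|^2-\|\hat w'-u\|^2-\|\hat w-\hat w'\|^2\big),\\
\ip{M,w-\hat w'}&\le\tfrac b2\big(\|\hat w-\hat w'\|^2-\|w-\hat w'\|^2-\|\hat w-w\|^2\big).
\end{align*}
Add these to $\ip{g-M,w-\hat w'}\le a\|w-\hat w'\|$. Since $a\rho-b\rho^2/2\le\min\{a^2/(2b),a\}$ for $\rho\in[0,1]$, we obtain \eqref{eq:step}.

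For the second claim, let $c_s=\sqrt{1+U_s}$ and apply \eqref{eq:step} with $b=c_{s-1}$, $g=sg_s$ and $M=sg_{s-1}$, so that $a=s\delta_s$. As $c_s$ is non-decreasing, the distance terms sum to at most $c_t/2$. Considering the cases $a\le2b$ and $a>2b$ shows that
\[
\min\{a^2/(2b),a\}\le2\big(\sqrt{b^2+a^2}-b\big)=2(c_s-c_{s-1}).
\]
These terms sum to at most $2c_t$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:epoch}
Algorithm 1 is well defined, and $W_t>0$ for all $t$. Let $I=\{t_0,\dots,t_1\}$ be an initial segment of an epoch, and write
\[
b=b_{t_0},\qquad\omega=W_{t_0}^-,\qquad Q=\sum_{t\in I}\delta_t^2,\qquad P=\sum_{t_0<t\le t_1}\|y_t-x_{t-1}\|.
\]
Then, for every $u\in\cX$,
\begin{align}
\sum_{t\in I}A_t\ip{g_t,x_t-y_t}&\le A_{t_0}\omega,\label{eq:protect}\\
\sum_{t\in I}\ip{g_t,x_t-u}&\le2b\log\Big(1+\frac{32}{b\omega}\Big)+2b\log\frac{A_{t_1}}{A_{t_0}}+b(1+P)+\frac{17Q}b.\label{eq:epochreg}
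\end{align}
\end{lemma}

\begin{proof}
Write $\psi=\psi_{t_0}$, and set
\[
p_t=\frac{q_t}{1+q_t},\qquad r_t=\ip{g_t,x_t-w_t},\qquad m_t=\ip{g_{t-1},x_t-w_t}.
\]

\emph{Step 1: the wealth stays positive.}
Suppose $W_t^->0$. The right side of \eqref{eq:fixed} is continuous and bounded on $[0,\infty)$, and positive at $0$. Hence a smallest positive solution exists. Since $y_t-x_t=p_t(y_t-w_t)=q_t(x_t-w_t)$, we have
\begin{equation}\label{eq:wealth}
\widetilde W_t=W_t^-+q_tm_t,\qquad W_t=\widetilde W_t+q_t(r_t-m_t).
\end{equation}
Because $b\ge4$,
\[
q_t|r_t-m_t|\le\delta_t\|y_t-x_t\|\le p_t\le\min\{q_t,1\}\le\frac{\widetilde W_t}4+\frac{\widetilde W_t}{\sqrt{32}}\le\frac{\widetilde W_t}2.
\]
Thus $W_t\ge\widetilde W_t/2>0$, and positivity follows by induction. The updates telescope to
\[
A_{t_1}W_{t_1}=A_{t_0}\omega+\sum_{t\in I}A_t\ip{g_t,y_t-x_t},
\]
which proves \eqref{eq:protect}.

\emph{Step 2: a potential that is bounded above.}
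Let
\[
\Phi(W)=-b\log\Big(1+\frac{32}{bW}\Big).
\]
Then $\Phi<0$ and $\Phi'=1/\psi$, so $\Phi$ is concave. We follow $\Phi$ through the three changes of the wealth in a round. First, $W\Phi'(W)\le b$ gives, for $t>t_0$,
\[
\Phi(W_t^-)-\Phi(W_{t-1})\ge-b\log(A_t/A_{t-1}).
\]
Second, concavity and \eqref{eq:wealth} give
\[
\Phi(\widetilde W_t)-\Phi(W_t^-)\ge\Phi'(\widetilde W_t)\,q_tm_t=m_t.
\]
Third, for $W\ge\widetilde W_t/2$ we have $\psi(W)\ge q_t/4$, and therefore
\[
|\Phi''(W)|=\frac{\psi'(W)}{\psi(W)^2}\le\frac2{W\psi(W)}\le\frac{16}{\widetilde W_tq_t}.
\]
By Taylor's theorem and \eqref{eq:wealth},
\[
\Phi(W_t)-\Phi(\widetilde W_t)\ge r_t-m_t-\frac{8q_t}{\widetilde W_t}(r_t-m_t)^2.
\]
Here $8q_t/\widetilde W_t=8/b+\widetilde W_t/4\le8/b+bq_t/4$, and $(r_t-m_t)^2\le\min\{\delta_t^2,\|x_t-w_t\|^2\}$. Summing the three inequalities over $I$ and using $\Phi(W_{t_1})<0$ yields
\begin{equation}\label{eq:bet}
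\sum_{t\in I}r_t\le-\Phi(\omega)+b\log\frac{A_{t_1}}{A_{t_0}}+\frac{8Q}b+\frac b4\sum_{t\in I}q_t\|x_t-w_t\|^2.
\end{equation}

\emph{Step 3: gradient descent pays for the last term.}
We apply \eqref{eq:step} to $w_t$ with a moving comparator, as in the dynamic regret analysis of \cite{zinkevich03}. The comparator is the play $x_t=(1-p_t)y_t+p_tw_t$ itself. We have
\[
\|\hat w_{t-1}-x_t\|^2=(1-p_t)\|\hat w_{t-1}-y_t\|^2+p_t\|\hat w_{t-1}-w_t\|^2-p_t(1-p_t)\|y_t-w_t\|^2,
\]
and $p_t(1-p_t)\|y_t-w_t\|^2=q_t\|x_t-w_t\|^2$. Hence \eqref{eq:step} gives
\[
-r_t\le\frac b2\Big(\|\hat w_{t-1}-y_t\|^2-\|\hat w_t-x_t\|^2-q_t\|x_t-w_t\|^2\Big)+\frac{\delta_t^2}{2b}.
\]
Since the diameter is $1$, the term $\|\hat w_{t-1}-y_t\|^2$ is at most $1$ for $t=t_0$. For $t>t_0$ it is at most $\|\hat w_{t-1}-x_{t-1}\|^2+2\|y_t-x_{t-1}\|$. Summing over $I$,
\[
\frac b2\sum_{t\in I}q_t\|x_t-w_t\|^2\le\sum_{t\in I}r_t+\frac b2+bP+\frac Q{2b}.
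\]
Insert this into \eqref{eq:bet} and solve for $\sum_{t\in I}r_t$:
\[
\sum_{t\in I}r_t\le-2\Phi(\omega)+2b\log\frac{A_{t_1}}{A_{t_0}}+\frac b2+bP+\frac{33Q}{2b}.
\]
Finally, \eqref{eq:step} with the fixed comparator $u$ gives $\sum_{t\in I}\ip{g_t,w_t-u}\le b/2+Q/(2b)$. Adding the last two bounds proves \eqref{eq:epochreg}.
\end{proof}

Define $h(V)=\sqrt{V\log(e+T/V)}$, with $h(0)=0$. The function $h^2$ is a perspective of the concave function $\log(e+\cdot)$. So $h$ is concave and non-negative on $[0,\infty)$, and hence non-decreasing and subadditive.

\begin{lemma}\label{lem:path}
There is an absolute constant $C_0$ such that, for all $u\in\cX$, $T$ and $t$,
\begin{align}
\sum_{s\le T}\ip{g_s,x_s-u}&\le C_0\,h(V_T),\label{eq:path1}\\
\sum_{s\le t}\big\langle g_s,\ s(x_s-u)+A_{s-1}(x_s-x_{s-1})\big\rangle&\le C_0\big(1+\sqrt{U_t}\big).\label{eq:path2}
\end{align}
\end{lemma}

\begin{proof}
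The sequence $v_t$ is non-decreasing, and $\lambda_t$ is non-decreasing while $v_t$ is constant. So each pair $(v,\lambda)$ labels at most one epoch.

\emph{Proof of \eqref{eq:path1}.}
Consider an initial segment $\{t_0,\dots,t_1\}$ of the epoch $(v,\lambda)$, with the notation of Lemma~\ref{lem:epoch}. The definitions give
\[
t_0\ge v/2,\qquad\log(2et_1/v)\le\lambda,\qquad Q\le V_{t_1}<2v,\qquad\lambda\le4\log(et_0)<8v.
\]
In particular, $\log(t_1/t_0)\le\lambda$. Since $\|y_t-x_{t-1}\|\le2/(t+1)$, both $P$ and $\log(A_{t_1}/A_{t_0})$ are at most $2\lambda$. Also $A_{t_0}\le t_0^2\le v^2e^{2\lambda}$, so $b\omega\ge\lambda^{-5/2}e^{-2\lambda}$. Thus the right side of \eqref{eq:epochreg} is
\[
O(b\lambda+v/b)=O(\sqrt{v\lambda}).
\]
For fixed $v$, the values of $\lambda$ that occur by round $T$ are distinct powers of two, each at most $2\log(2eT/v)$. Their epochs contribute $O(\sqrt{v\log(2eT/v)})$ in total. Writing $v=2^{-j}v_T$ and summing over $j\ge0$, the regret is at most a constant times
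\[
\sum_{j\ge0}\sqrt{2^{-j}V_T\big(\log(2eT/V_T)+j+1\big)}=O(h(V_T)).
\]

\emph{Proof of \eqref{eq:path2}.}
By the definition of $y_s$,
\[
s(x_s-u)+A_{s-1}(x_s-x_{s-1})=s(z_s-u)+A_s(x_s-y_s).
\]
Lemma~\ref{lem:ogd} handles the first part. By \eqref{eq:protect}, the second part contributes at most $\sum v^{3/2}/\lambda^2$, where the sum is over the epochs that start by round $t$.

The epochs with $v\le2Q_t$ contribute $O(Q_t^{3/2})$, by summing two geometric series. Now take an epoch with $v>2Q_t$ that starts at $t_0\le t$. Then $\log(et_0)>v/2$, so $\lambda\ge v/2-\log(v/2)\ge v/4$. These epochs contribute $O(\sum_vv^{-1/2})=O(1)$, as $v$ ranges over powers of two. Finally, $Q_s\le s$ gives
\[
Q_t^3\le3\sum_{s\le t}Q_s^2\delta_s^2\le3U_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varepsilon_t=g_t-\nabla F^t(x_t)$. Conditionally on everything that precedes the draw of $\xi_t$, this vector has mean zero and second moment at most $\sigma_t^2$.

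\emph{Regret.}
Since $V_T\le2T$, inequality \eqref{eq:path1} gives the bound $O(\sqrt T)$. Now assume \ref{A2}, and let $\mathcal B=\E\sum_{t\le T}B_t(u,x_t)$. By \eqref{eq:path1} and Jensen's inequality,
\[
\E R_T(u)=\E\sum_{t\le T}\ip{g_t,x_t-u}-\mathcal B\le C_0\,h(\E V_T)-\mathcal B.
\]
For $t\ge2$,
\begin{multline*}
g_t-g_{t-1}=\varepsilon_t-\varepsilon_{t-1}+\big[\nabla F^t(x_t)-\nabla F^t(u)\big]\\
+\big[\nabla F^t(u)-\nabla F^{t-1}(u)\big]+\big[\nabla F^{t-1}(u)-\nabla F^{t-1}(x_{t-1})\big].
\end{multline*}
With \eqref{eq:coco}, this gives $\E V_T\le10T\nu_T^2+2\log(eT)+20L\mathcal B$. The function $h$ is subadditive, and $h(V)\le\sqrt{V\log(e+T)}$ for $V\ge1$. Therefore
\[
\E R_T(u)\le C_0\,h(10T\nu_T^2)+O(\log T)+C_0\sqrt{20L\mathcal B\log(e+T)}-\mathcal B.
\]
The last two terms add up to at most $5C_0^2L\log(e+T)$. This is \eqref{eq:mainreg} in normalized units.

\emph{Excess risk.}
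We follow the anytime online-to-batch argument \cite{cutkosky19,joulani20}. Let $\Delta_s=F^s(x_s)-F^s(u)$, and read $A_0\Delta_0$ as $0$. For $s\ge2$, the function $F^s-F^{s-1}$ is $\Sigma_s$-Lipschitz on $\cX$. Hence
\begin{align*}
A_s\Delta_s-A_{s-1}\Delta_{s-1}
&\le s\big(F^s(x_s)-F^s(u)\big)+A_{s-1}\big(F^s(x_s)-F^s(x_{s-1})\big)+A_{s-1}\Sigma_s\\
&\le\big\langle\nabla F^s(x_s),\ s(x_s-u)+A_{s-1}(x_s-x_{s-1})\big\rangle-A_{s-1}B_s(x_{s-1},x_s)+A_{s-1}\Sigma_s.
\end{align*}
The second argument of the inner product is determined before $\xi_s$ is drawn. In expectation we may thus replace $\nabla F^s(x_s)$ by $g_s$. Put $X=\sum_{s=2}^tA_{s-1}B_s(x_{s-1},x_s)\ge0$. Summing and using \eqref{eq:path2},
\begin{equation}\label{eq:anytime}
A_t\,\cE_t(u)\le\E\big[C_0(1+\sqrt{U_t})-X\big]+t^2\Gamma_t.
\end{equation}
Since $U_t\le t^3$, this proves the bound without smoothness.

Next let $\rho_s=\|\nabla F^s(x_s)-\nabla F^s(x_{s-1})\|$ and $Y=\sum_{s=2}^ts^2\rho_s^2$. For $s\ge2$ we have $\delta_s\le\|\varepsilon_s\|+\|\varepsilon_{s-1}\|+\rho_s+\Sigma_s$. By Minkowski's inequality,
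\[
\sqrt{U_t}\le1+2t\Big(\sum_{s\le t}\|\varepsilon_s\|^2\Big)^{1/2}+\sqrt Y+\sum_{s\le t}s\Sigma_s.
\]
Inserting this into \eqref{eq:anytime} and applying Jensen's inequality gives
\begin{equation}\label{eq:presmooth}
A_t\,\cE_t(u)\le O\big(1+t^{3/2}\bar\sigma_t+t^2\Gamma_t\big)+\E\big[C_0\sqrt Y-X\big].
\end{equation}
For $s\ge2$ we have $s^2\le4A_{s-1}$. Under \ref{A2}, inequality \eqref{eq:coco} therefore gives $Y\le8LX$, and so $C_0\sqrt Y-X\le2C_0^2L$. Dividing by $A_t$ proves \eqref{eq:mainlast}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{An unexplored coordinate.}
Run the algorithm for $T-n$ rounds with all gradients equal to zero. Each play has at most $16$ coordinates larger than $1/4$. Since $d\ge64T$, there is a coordinate $j$ for which the event
\[
E=\{x_{t,j}\le1/4\text{ for all }t\le T-n\text{ in this run}\}
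\]
has probability at least $3/4$. This event depends only on the internal randomness of the algorithm. Let $\mathbf e_j$ be the $j$-th basis vector.

\emph{An environment with a trend.}
Under $\mathbb Q$, the first $T-n$ losses are zero. The last $n$ losses are $x\mapsto-s_tx_j$, where the $s_t\in\{-1,1\}$ are independent with mean $\theta$. Then $T\nu_T^2=n(1-\theta^2)+\theta^2$, and
\[
\E_{\mathbb Q}R_T(\mathbf e_j)=\theta\sum_{t>T-n}\E_{\mathbb Q}[1-x_{t,j}].
\]
Suppose that (i) fails. Then $\E_{\mathbb Q}[1-x_{t,j}]<1/4$ for some $t\in(T-n,T]$. Fix this $t$ and let $J=\{x_{t,j}\ge1/2\}$. Markov's inequality gives $\mathbb Q(J)\ge1/2$, so $\mathbb Q(J\mid E)\ge1/4$.

\emph{A stationary environment.}
Let $\varphi(a)=\frac\theta4(a-\frac14)_+^2$ and $F(x)=\varphi(x_j)$. This function is convex and $1$-smooth, its minimum on $\cX$ is zero, and $0\le\varphi'\le3\theta/8$ on $[-1,1]$.

Under $\mathbb P$, the first $T-n$ losses equal $F$. Each of the last $n$ losses is $x\mapsto|x_j-\zeta|-c$ with a fresh $\zeta\in[-2,2]$. We give $\zeta$ a continuous distribution function that equals $(1+\varphi'(a))/2$ for $a\in[-1,1]$. The derivative of $a\mapsto\E|a-\zeta|$ on $[-1,1]$ is then $\varphi'$. For a suitable constant $c$, the expected loss is therefore $F$ on $\cX$. So $\mathbb P$ is stationary and satisfies \ref{A1} and \ref{A2} with $G=L=1$.

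\emph{Change of measure.}
On $E$, both environments return zero gradients for the first $T-n$ rounds. In each later round, the gradient at the play $x$ is $-s\,\mathbf e_j$ with $s\in\{-1,1\}$. The conditional mean of $s$ is $\theta$ under $\mathbb Q$, and it is $m=-\varphi'(x_j)$ under $\mathbb P$. The relative entropy of the first law with respect to the second is at most their $\chi^2$-divergence,
\[
\frac{(\theta-m)^2}{1-m^2}\le\frac{(11\theta/8)^2}{55/64}\le3\theta^2.
\]
The chain rule and data processing, applied conditionally on $E$, give
\[
3n\theta^2\ge\mathbb Q(J\mid E)\log\frac1{\mathbb P(J\mid E)}-\log2.
\]
Hence $\mathbb P(J\mid E)\ge\frac1{16}e^{-12n\theta^2}$. On $J$ we have $F(x_t)\ge\theta/64$. Under $\mathbb P$, it follows that
\[
\cE_t\ge\frac34\cdot\frac1{16}e^{-12n\theta^2}\cdot\frac\theta{64}\ge2^{-11}\theta\,e^{-12n\theta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
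(a) First take $\theta=1$ and $n=\lfloor\frac1{48}\log T\rfloor$. Alternative (ii) would give $\cE_t\ge2^{-11}T^{-1/4}$, which exceeds $K/\sqrt T$ for large $T$. So (i) holds, with $T\nu_T^2=1\le T\nu^2$ and regret $\Omega(\log T)$.

Next let $\nu_0=\min\{e^{-24},2^{-23}K^{-2}\}$, $n=\lfloor\nu^2T\rfloor$ and $\Lambda=\frac1{24}\log(1/\nu)\ge1$. If $n<\Lambda$, then $\nu\sqrt{T\Lambda}=O(\log T)$, and the first bound suffices. Otherwise take $\theta=\sqrt{\Lambda/n}$. Then
\[
2^{-11}\theta\,e^{-12n\theta^2}=2^{-11}\sqrt{\Lambda\nu/n}\ge\frac{2^{-11}}{\sqrt{\nu T}}>\frac K{\sqrt T}.
\]
So (i) holds, with $T\nu_T^2\le n\le T\nu^2$ and regret at least $\sqrt{n\Lambda}/4=\Omega(\nu\sqrt{T\log(1/\nu)})$. The larger of the two regret bounds is at least half their sum.

(b) Take $\theta=1$ and $n=\lfloor8C\rfloor+1\le T/2$. In alternative (i) we have $T\nu_T^2=1$, so the regret is at most $2C<n/4$, a contradiction. Hence (ii) holds.
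\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}\label{app:sc}

Strong convexity implies $\mu D\le2G$, so $\mu\le1$ in normalized units. We first record a standard bound for the optimistic leader.

\begin{lemma}\label{lem:oftl}
Let $S_t=a_1+\dots+a_t$, and suppose $a_t\le S_t/4$ for $t\ge2$. The points $z_t$ defined by \eqref{eq:oftl} satisfy, for all $u\in\cX$,
\[
\sum_{s=2}^ta_s\Big(\ip{g_s,z_s-u}+\frac\mu4\|z_s-x_s\|^2-\frac\mu2\|u-x_s\|^2\Big)\le\frac{a_1\mu}2+\sum_{s=2}^t\frac{a_s^2\delta_s^2}{\mu S_s}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L_s=\sum_{i\le s}a_i\ell_i$ and $k_s=\nabla\ell_s(z_s)-g_{s-1}=g_s-g_{s-1}+\mu(z_s-x_s)$. The function $\mathcal L_s-a_s\ip{k_s,\cdot}$ is $\mu S_s$-strongly convex. At $z_s$ it has the same gradient as the objective in \eqref{eq:oftl}, so $z_s$ minimizes it over $\cX$. Therefore
\[
\min_\cX\mathcal L_s\ge\mathcal L_s(z_s)-\frac{a_s^2\|k_s\|^2}{2\mu S_s}
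\ge\min_\cX\mathcal L_{s-1}+a_s\ell_s(z_s)-\frac{a_s^2\delta_s^2}{\mu S_s}-\frac{a_s\mu}4\|z_s-x_s\|^2.
\]
Sum over $s$, and use $\min_\cX\mathcal L_1=0$, $\min_\cX\mathcal L_t\le\mathcal L_t(u)$ and $\ell_1(u)\le\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Both weight sequences of Algorithm 2 satisfy the hypothesis of Lemma~\ref{lem:oftl}. For the second one, $S_t=A_t$ and $\gamma_t\le1/4$. Let $r_t=\ip{g_t,x_t-w_t}$. Then $|\mu r_t|\le1/2$, so $Z_t>0$. Since $y_t-x_t=q_t(x_t-w_t)$,
\begin{equation}\label{eq:Z}
0<Z_t=1+\sum_{s=2}^tA_s\ip{g_s,y_s-x_s}\le1+tA_t.
\end{equation}

\emph{Regret.}
We have $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, and $r_t^2\le\|x_t-w_t\|^2/4$. Hence
\[
\sum_{t=2}^Tr_t\le\frac{\log(1+TA_T)}\mu+\frac\mu4\sum_{t=2}^T\|x_t-w_t\|^2.
\]
Adding the bound of Lemma~\ref{lem:oftl} for $(w_t)$ cancels the last sum and gives
\[
\sum_{t=2}^T\Big(\ip{g_t,x_t-u}-\frac\mu2\|u-x_t\|^2\Big)\le\frac{\log(1+TA_T)+\log T}\mu+\frac{3\mu}2.
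\]
Round $1$ costs at most $1/2$. Taking expectations and using \ref{A3},
\begin{equation}\label{eq:screg}
\E R_T(u)\le O\big(\mu^{-1}\log(TA_T)\big).
\end{equation}

\emph{Excess risk.}
Let the SEA be stationary, let $u$ minimize $F$, and put $\Delta_s=F(x_s)-F(u)$. Using $A_s=A_{s-1}+\gamma_sA_s$, strong convexity and the definition of $y_s$, we get for $s\ge2$
\begin{multline*}
A_s\Delta_s-A_{s-1}\Delta_{s-1}\le\gamma_sA_s\Big(\ip{\nabla F(x_s),z_s-u}-\frac\mu2\|u-x_s\|^2\Big)\\
+A_s\ip{\nabla F(x_s),x_s-y_s}-A_{s-1}B_s(x_{s-1},x_s).
\end{multline*}
Sum and take expectations. By Lemma~\ref{lem:oftl}, \eqref{eq:Z} and $\Delta_1\le1/2$,
\begin{equation}\label{eq:sclast}
A_t\cE_t\le2+\sum_{s=2}^t\E\Big[\frac{\gamma_s^2A_s\delta_s^2}\mu-A_{s-1}B_s(x_{s-1},x_s)\Big].
\end{equation}
For $t\le\tau$ we have $A_t=(1-2/N)^{-(t-1)}$ and $\sum_{s=2}^t\gamma_s^2A_s\le2A_t/N$. For $t=\tau+j$ with $j\ge0$,
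\begin{equation}\label{eq:weights}
A_t=A_\tau\frac{(N+j)(N+j-1)}{N(N-1)},\qquad\sum_{s=2}^t\gamma_s^2A_s\le\frac{2A_\tau}N+\frac{4jA_\tau}{N(N-1)}.
\end{equation}
In particular, $A_T\le A_\tau T^2$.

\emph{Part (i).}
Here $A_\tau=1$ and $A_t=(t+7)(t+6)/56$. The regret bound follows from \eqref{eq:screg}. Using $\delta_s\le1$ and \eqref{eq:weights} in \eqref{eq:sclast} gives $\cE_t\le O(1/(\mu t))$.

\emph{Part (ii).}
Let $\tau\ge1$ be the smallest integer with $(1-2/N)^{-(\tau-1)}\ge N\mu/\sigma^2$, in normalized units. Then $A_\tau\le\max\{1,\frac43N\mu/\sigma^2\}$. In the original units, the ratio $N\mu/\sigma^2$ equals $16GD\sqrt{L\mu}/\sigma^2$. So \eqref{eq:screg} gives the regret bound.

By \eqref{eq:coco}, $\E\delta_s^2\le6\sigma^2+6L\,\E B_s(x_{s-1},x_s)$ for $s\ge2$. Moreover, $6\kappa\gamma_s^2A_s\le\frac38A_s\le A_{s-1}$. Thus \eqref{eq:sclast} becomes
\[
A_t\cE_t\le2+\frac{6\sigma^2}\mu\sum_{s=2}^t\gamma_s^2A_s.
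\]
Using \eqref{eq:weights} and $1\le A_\tau\sigma^2/(N\mu)$, we obtain
\[
\cE_t\le\frac2{A_t}+\frac{12\sigma^2}{N\mu}\quad\text{for }t\le\tau,\qquad
\cE_t\le O\Big(\frac{\sigma^2}{\mu(N+t-\tau)}\Big)\quad\text{for }t\ge\tau.
\]
If $\tau=1$ or $t\ge2\tau$, the second bound is $O(\sigma^2/(\mu t))$. Otherwise $\tau\ge2$ and $t<2\tau$. The minimality of $\tau$ then gives $\sigma^2/(N\mu)\le4/(3A_\tau)$, so
\[
\cE_t\le O\big(1/A_{\min\{t,\tau\}}\big)\le O\big(e^{-t/N}\big).\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:holder}}\label{app:holder}

Inequality \eqref{eq:presmooth} was derived from \ref{A1} alone, so it suffices to bound $C_0\sqrt Y-X$. We may assume $t\ge2$.

The function $B_s(\cdot,x_s)$ is non-negative on $\RR^d$, its gradient is $(H,\beta)$-H\"older, and this gradient has norm $\rho_s$ at $x_{s-1}$. Moving a distance $a$ from $x_{s-1}$ against the gradient shows that
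\[
B_s(x_{s-1},x_s)\ge\sup_{a\ge0}\Big\{a\rho_s-\frac{Ha^{1+\beta}}{1+\beta}\Big\}=\frac\beta{1+\beta}H^{-1/\beta}\rho_s^{1+1/\beta}.
\]
Let $M=\sum_{s=2}^ts^2\le t^3$ and $\bar\rho=\sqrt{Y/M}$. Since $A_{s-1}\ge s^2/4$ and $1+1/\beta\ge2$, Jensen's inequality gives, for every $a\ge0$,
\[
X\ge\frac M4\cdot\frac\beta{1+\beta}H^{-1/\beta}\bar\rho^{\,1+1/\beta}\ge\frac M4\Big(a\bar\rho-\frac{Ha^{1+\beta}}{1+\beta}\Big).
\]
The choice $a=4C_0/\sqrt M$ yields
\[
C_0\sqrt Y-X\le O\big(HM^{(1-\beta)/2}\big)\le O\big(Ht^{3(1-\beta)/2}\big).
\]
Insert this into \eqref{eq:presmooth}, divide by $A_t$, and restore the units. \qed

\end{document}
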